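# The Price of Convexity in Generalized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed maximum rank correlation estimator of Han, Ji, Ji and Wang (2017) minimizes a non-convex loss, and its guarantee is local. This article asks whether a convex loss could replace it. We allow every convex function of the fitted scores that treats the observations symmetrically, together with a sign-symmetric convex penalty. The loss need not be a sum over observations or pairs, and it may change with the sample size. Two quantities govern the answer: the distance $\eta_1$ of the law of the index from a known location-scale family, and the distance $\eta_2$ of the design from the linearity condition. In every fixed dimension, and for a Gaussian or uniform reference family, we construct finitely many binary choice models such that each convex procedure errs by at least $c\,\eta_1\eta_2$ on one of them with non-vanishing probability. Thus an arbitrarily small smooth perturbation of a Gaussian design defeats all convex procedures, while the smoothed rank estimator remains consistent. Conversely, for small $\eta_1,\eta_2$, well-conditioned subgaussian designs, and a regression function with slope bounded below, we construct a convex procedure with asymptotic error $O(\eta_1\eta_2)$, also in high dimensions. Least squares has error of order $\eta_2$ there. For the uniform reference family the two bounds match.

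## 1 Introduction

The generalized regression model of Han (1987) is
$$Y=D\circ\Lambda(X^{\mathsf T}\beta^*,\epsilon),\qquad X,\beta^*\in\mathbb R^d. \tag{1.1}$$
Here $D$ is nondecreasing, $\Lambda$ is strictly increasing in each argument, and $\epsilon$ is independent of $X$. The two functions and the law of $\epsilon$ are unknown. We observe $n$ independent copies of $(Y,X)$ and normalize $\beta_1^*=1$.

### 1.1 A motivating question

Han et al. (2017) estimate $\beta^*$ by maximizing a smoothed, penalized version of Kendall's tau. Their theorem concerns a stationary point near $\beta^*$, and local convexity of the loss is one of their assumptions, (A5). They work with Gaussian designs and remark that subgaussian ones could be allowed. They also try one convex relaxation, based on the hinge loss, and find that it performs poorly.

The natural improvement would be a better relaxation, for which (A5) holds everywhere and the guarantee becomes global. This article determines how much accuracy such a relaxation must give up.

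### 1.2 Existing works on convex generalized regression

Convex methods are known to succeed in two situations.

In the first, the design satisfies the *linearity condition*: $\mathbb E[X\mid X^{\mathsf T}\beta^*]$ is affine in the index. Least squares and other convex losses then recover the direction of $\beta^*$ (Brillinger, 1982; Li and Duan, 1989). High dimensional results under this condition or under ellipticity include Plan and Vershynin (2016), Tan (2016), Goldstein et al. (2018) and Rejchel and Bogdan (2020). When the condition fails, the available error bounds contain a term of first order in the violation (Genzel and Kutyniok, 2018; Goldstein and Wei, 2019).

In the second, the regression function is known. The convex matching loss of Auer et al. (1996) then works without the linearity condition.

Rank correlation needs neither assumption (Han, 1987; Fan et al., 2020), but it is not concave.

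### 1.3 Overview of key results

Let $\eta_2$ measure the violation of the linearity condition. Let $\eta_1$ measure how far the law of $X^{\mathsf T}\beta^*$ is from a known law $\nu$, up to location and scale. Both vanish for a Gaussian design when $\nu=N(0,1)$.

- **Lower bound (Theorem 4.1).** For fixed $d\ge2$ and Gaussian or uniform $\nu$, every convex procedure has worst-case asymptotic error at least $c\,\eta_1\eta_2$. The smoothed rank estimator is consistent on the same examples (Proposition 4.4).
- **Upper bound (Theorem 4.2).** For small $\eta_1,\eta_2$, under moment conditions and a lower bound on the slope of the regression function, an explicit convex procedure has asymptotic error $O(\eta_1\eta_2)$.

The bounds match when $\nu$ is uniform. Our Gaussian examples violate the slope condition in the tails, so we do not claim a match for them.

The upper bound identifies a third situation in which convex estimation is consistent. It is enough to know the law of the one-dimensional index, with no linearity condition and no knowledge of the link.

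### 1.4 Other related works

Long and Servedio (2010) show that label noise defeats convex potentials in classification. Duchi et al. (2013) prove inconsistency of convex pairwise surrogates for ranking. These results concern sums of a fixed loss over observations or pairs. Our lower bound must also defeat criteria that look at the whole sample and adapt to the link, and Theorem 4.2 shows that such criteria can be much more accurate than least squares.

Our construction uses a maximum over permutations of fixed scores. This is the device that makes the rank dispersion of Jaeckel (1972) convex. Fitting the link by calibration is in the spirit of the Isotron (Kalai and Sastry, 2009).

### 1.5 Paper organization

Section 2 defines convex procedures and presents the new criterion. Section 3 introduces the family of hard examples. Section 4 gives the theory, and Section 5 discusses its scope. Proofs are in the appendix.

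### 1.6 Notation

The design matrix is $\mathbb X$. For a random variable $Z$, the vector of its $n$ sample values is $\mathbf Z$. Functions act on vectors entrywise. On $\mathbb R^n$ we use $\langle x,z\rangle=n^{-1}\sum_ix_iz_i$ and $\|z\|_n^2=\langle z,z\rangle$, and subgradients refer to this inner product. The Lipschitz constant of $k$ is $\mathrm{Lip}(k)$, and $Q_\nu$ is the quantile function of $\nu$. Positive constants $c,C$ may change from line to line.

## 2 Problem setup and methods

**Definition 2.1.** A *convex procedure* minimizes
$$L_n(\mathbf Y,\mathbb Xb)+P_n(b)\quad\text{over } b\in\mathbb R^d. \tag{2.1}$$
Here $L_n(y,\cdot)$ and $P_n$ are convex and lower semicontinuous, with values in $(-\infty,\infty]$. The loss is unchanged when the observations are relabeled. The penalty is unchanged when the sign of any of $b_2,\dots,b_d$ is flipped.

The *error* of the procedure is
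$$\mathrm{err}=\sup\{\|b/b_1-\beta^*\|_2:\ b\text{ minimizes (2.1)}\}.$$
We set $\mathrm{err}=\infty$ if there is no minimizer or if some minimizer has $b_1\le0$.

**Remark 2.2.** The definition covers least squares on any transform or ranking of the responses. It also covers the Huber, logistic, pairwise hinge and Cox losses, and jointly convex criteria with nuisance parameters minimized out. The penalty may be the lasso or ridge, and it may enforce $b_1=1$. If $b\mapsto L_n(y,\mathbb Xb)$ is convex for every $\mathbb X$ and $d\ge2$, then $L_n(y,\cdot)$ is convex. So this is the global form of (A5) for losses that depend on the fitted scores.

Fix a continuous subgaussian law $\nu$, a constant $M\ge1$, and $\eta_1,\eta_2\in[0,1/2]$. We use the following conditions.

- **(C1).** Model (1.1) holds with $\|\beta^*\|_0\le s$, $\|\beta^*\|_2\le M$ and $\lambda_{\min}(\mathrm{Cov}\,X)\ge1/M$. The vector $X-\mathbb EX$ has subgaussian norm at most $M$. So does $X-\mathbb E[X\mid X^{\mathsf T}\beta^*]$, conditionally on $X^{\mathsf T}\beta^*$.
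- **(C2).** $X^{\mathsf T}\beta^*=r\{V+a(V)\}$, where $V\sim\nu$, $r>0$ and $\mathrm{Lip}(a)\le\eta_1$.
- **(C3).** $\mathbb E[X\mid V]=(X^{\mathsf T}\beta^*)\,w+m(V)$, where $w\in\mathbb R^d$ and $\mathrm{Lip}(m)\le\eta_2$ in Euclidean norm.
- **(C4).** With $g(v)=\mathbb E[Y\mid V=v]$, the function $g(v)-v/M$ is nondecreasing on the support of $\nu$, and $\mathbb E[(Y-g(V))^4\mid V]\le M^4$.

We now define the new criterion. Take the scores $q_i=n\int_{(i-1)/n}^{i/n}Q_\nu$. Let $v^*$ be the permutation of $q$ that is ordered like $\mathbf V$, and put
$$\varepsilon_n^2=n^{-1}+\mathbb E\|\mathbf V-v^*\|_n^2 .$$
This sequence depends only on $\nu$ and tends to zero. Choose $\tau_n\to0$ with $\tau_n/\varepsilon_n\to\infty$.

Call $(v,p)\in\mathbb R^n\times\mathbb R^n$ *admissible* if:

1. $v$ is a permutation of $q$, and $p_i-v_i/M$ is nondecreasing in $v_i$;
2. the residual $e=p-\mathbf Y$ satisfies $\langle e,\mathbf 1\rangle=0$ and $\|e\|_n\le2M$;
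3. $|\langle e,k(v)\rangle|\le\tau_n$ for every function $k$ with $\mathrm{Lip}(k)\le1$.

Thus $v$ is a candidate ranking of the sample, and $p$ is an increasing fit that is calibrated along it. Define
$$L^{\rm cal}(z)=\max_{(v,p)\text{ admissible}}\Big\{\langle p,z-v\rangle-\langle\mathbf Y,z\rangle+\frac1{4M}\|z-v\|_n^2\Big\}. \tag{2.2}$$
If no pair is admissible, set $L^{\rm cal}(z)=\|z\|_n^2$. Admissibility does not involve $z$, so $L^{\rm cal}$ is strongly convex. The *calibrated rank procedure* minimizes
$$\min_{b_0\in\mathbb R}L^{\rm cal}(\mathbb Xb+b_0\mathbf 1)+\lambda_n\|b\|_1 . \tag{2.3}$$
It is a convex procedure, and it does not use $\eta_1$, $\eta_2$ or $s$.

## 3 A family of examples

In this section and in Section 4.1, $d\ge2$ is fixed and we are in one of two cases:

- **(G)** $\nu=N(0,1)$ and $\chi(v)=1$;
- **(U)** $\nu$ is uniform on $[-1,1]$ and $\chi(v)=1-v^2$.

Let $\varphi_1$ be the multiple of $\tanh$ with $\int v\varphi_1\,d\nu=1$. Let $\varphi_2$ be smooth, even and supported in $[-1/2,1/2]$, with $\int\varphi_2\,d\nu=0$ and $\int\varphi_2^2\,d\nu=1$. For small $\theta\in\mathbb R^2$, put $g_\theta=\theta_1\varphi_1+\theta_2\varphi_2$.

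Let $Y$, $U$ and $\xi$ be independent. Here $Y$ is uniform on $\{-1,1\}$, $U$ is uniform on $(0,1)$, and $\xi=(\xi_2,\dots,\xi_d)$ has independent coordinates with law $\nu$. Let $Q_{y,\theta}$ be the quantile function of $(1+yg_\theta)\,d\nu$. Define
$$V_\theta=Q_{Y,\theta}(U),\qquad Z_{\theta,t}=V_\theta+t\varphi_2(V_\theta),\qquad Z_{\theta,t,\rho}=Z_{\theta,t}+\chi(V_\theta)\rho^{\mathsf T}\xi .$$
Then $V_\theta\sim\nu$ and $\mathbb E[Y\mid V_\theta,\xi]=g_\theta(V_\theta)$. By parity,
$$\mathbb E[Z_{\theta,t,\rho}\mid Y=\pm1]=\pm(\theta_1+t\theta_2). \tag{3.1}$$
All samples below are built from the same $n$ copies of $(Y,U,\xi)$.

The obstruction is the product $t\theta_2$ in (3.1). Changing $t$ only re-expresses the index monotonically, so an accurate criterion must be almost indifferent to $t$. Yet averaging two scores with opposite changes in $t$ and $\theta_2$ reduces the separation of the two classes. A convex criterion must rate this weaker average at least as well as one of its ingredients.

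To quantify this, let $n_y$ be the size of the class $\{i:Y_i=y\}$, and let $\bar z_y$ be the mean of $z\in\mathbb R^n$ over it. The *signal* of $z$ is $\Delta(z)=(\bar z_+-\bar z_-)/2$. For $1\le k<n_y$, let $S_{y,k}(z)$ be the sum of the $k$ largest values of $z_i-\bar z_y$ in class $y$. Put
$$\mathrm{dist}(z,z')=\max_{y,k}\,|\log S_{y,k}(z)-\log S_{y,k}(z')| .$$

**Lemma 3.1.** There are constants $c_1,C$, depending only on $d$, such that:

(i) For $\|\theta\|_2\le c_1$, the first and second $\theta$-derivatives of $V_\theta$ are bounded by $C$.

(ii) With probability tending to one, $\mathrm{dist}(z,z')\le C\|z-z'\|_\infty$ for all $z,z'$ within sup-distance $c_1$ of $\mathbf V_0$.

(iii) For each fixed $\theta$ with $\|\theta\|_2\le c_1$, uniformly in $|t|,\|\rho\|_2\le c_1$,
$$\Delta(\mathbf Z_{\theta,t,\rho})=\theta_1+t\theta_2+o_P(1),\qquad \mathrm{dist}(\mathbf Z_{\theta,t,\rho},\mathbf Z_{\theta,t})\le C\|\rho\|_2^2+o_P(1).$$

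**Remark 3.2.** Take $X_1=V_\theta$ and $X_2=c\eta_2\varphi_2(V_\theta)+\chi(V_\theta)\xi_2$, with $g_\theta$ increasing and $\theta_2\neq0$. Then $\beta^*=(1,0)$ and $\eta_1=0$. The covariates are uncorrelated and $\mathrm{Cov}(X_2,Y)=c\eta_2\theta_2$. So least squares has asymptotic error of order $\eta_2$, even though the law of the index is known.

## 4 Theory

### 4.1 Approximation error of an arbitrary convex procedure

Let $\eta_1,\eta_2>0$. Let $\sigma>0$ be a sufficiently small constant depending only on $d$. In the proofs for this subsection and for Theorem 4.1, constants written $C$ or $O(\cdot)$ do not depend on $\sigma$. Put
$$\delta=\sigma^5\eta_1\eta_2,\qquad \eta=\sigma\eta_1,\qquad h=\sigma^2\delta\eta_2,\qquad \Theta=[\sigma,3\sigma]\times[-c_0\sigma,c_0\sigma].$$
Here $c_0\le1/4$ is an absolute constant such that $g_\theta'\ge\sigma\varphi_1'/2$ for $\theta\in\Theta$. Write $e_1=(1,0)$.

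Given a convex procedure, define
$$R(z)=\inf_{r>0}\big\{L_n(\mathbf Y,rz)+P_n\big(r,r(1-\delta),0,\dots,0\big)\big\}.$$
For $\Delta(z)>0$ and $\mu=(\mu_-,\mu_+)$ with $\mu_-<\mu_+$, let $z^\mu$ be the increasing affine image of $z$ whose class means are $\mu$. Set
$$W(z)=\sup\{R(z^\mu):\ \|\mu-(-1,1)\|_2\le h\}.$$

The first lemma records the consequences of convexity and symmetry.

**Lemma 4.1.**

(i) $R$ and $W$ are quasi-convex: the value at a convex combination is at most the largest of the values.

(ii) Suppose $\Delta(z),\Delta(z')\in(0,4\sigma]$ and $\Delta(z)-\Delta(z')\ge4\sigma\,\mathrm{dist}(z,z')$. Then $R(z^\mu)\le R(z'^\mu)$ for every $\mu$, and hence $W(z)\le W(z')$.

The second records the consequence of accuracy. A change of $t$ by $h$ can be offset by an increase of $\theta_1$ by only $2\delta^2$.

**Lemma 4.2.** Let $\theta\pm\delta^2e_1\in\Theta$, $|t|,|t'|\le\eta$ and $|t-t'|\le h$. There are three binary choice models satisfying (C1)–(C3), and also (C4) in case (U), with $s=2$ and $M$ depending only on $d$, that have the following property. On an event of probability tending to one, every convex procedure with $\mathrm{err}<\delta$ on all three samples satisfies
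$$W(\mathbf Z_{\theta+\delta^2e_1,t'})\le W(\mathbf Z_{\theta-\delta^2e_1,t}). \tag{4.1}$$
The inequality is strict if $t=t'$.

### 4.2 Error of the calibrated rank procedure

Here constants depend only on $M$ and $\nu$. The key fact is that the subgradient of (2.2) along the true direction is nearly orthogonal to every Lipschitz function of the index.

**Lemma 4.3.** Assume (C1), (C2) and (C4), with $\eta_1$ below a small constant. The following holds with probability tending to one, uniformly over such models. The minimizer $z^0$ of $L^{\rm cal}$ on $\mathcal E=\mathrm{span}\{\mathbf 1,\mathbb X\beta^*\}$ equals $\alpha\mathbb X\beta^*$ plus a constant, with $c\le\alpha\le C$. There is a subgradient $\psi$ at $z^0$, depending only on $(\mathbf Y,\mathbf V)$, such that $\psi\perp\mathcal E$, $\|\psi\|_n\le C$, and
$$|\langle\psi,k(\mathbf V)\rangle|\le C\,\mathrm{Lip}(k)\,(\eta_1+\sqrt{\tau_n})\quad\text{for every Lipschitz }k .$$

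### 4.3 Main results

**Theorem 4.1.** Fix $d\ge2$, and let $\nu$ be $N(0,1)$ or uniform on $[-1,1]$. There are constants $c,M_0$, depending only on $d$, with the following property. For all $\eta_1,\eta_2\in(0,1/2]$ there are finitely many binary choice models $\mathbb P_1,\dots,\mathbb P_K$, not depending on $n$, such that every convex procedure has
$$\liminf_{n\to\infty}\ \sum_{k=1}^K\mathbb P_k\big(\mathrm{err}\ge c\,\eta_1\eta_2\big)\ge1 .$$
The models satisfy (C1)–(C3) with $s=2$ and $M=M_0$. In the uniform case they also satisfy (C4). In the Gaussian case each design has the form $G+\varphi_2(V)u$, where $G$ is a nondegenerate Gaussian vector, $V$ is an affine function of $G$, and $u$ is a fixed vector with $\|u\|_2\le C(\eta_1+\eta_2)$.

**Theorem 4.2.** There are constants $\eta_0,A,C$, depending only on $M$ and $\nu$, with the following property. Assume (C1)–(C4) with $\eta_1,\eta_2\le\eta_0$, and suppose $s\log(nd)/n\to0$. Take $\lambda_n=A\sqrt{\log(nd)/n}$. Then procedure (2.3) satisfies
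$$\mathrm{err}\le C\Big\{\eta_1\eta_2+\eta_2\sqrt{\tau_n}+\sqrt{s\log(nd)/n}\Big\}$$
with probability tending to one, uniformly over these models.

Together the theorems determine the best asymptotic error of convex estimation.

**Corollary 4.3.** Fix $d\ge s\ge2$ and $M\ge M_0$, and let $\nu$ be uniform on $[-1,1]$. Let $\mathcal B(\eta_1,\eta_2)$ be the infimum of those $\delta$ for which some convex procedure has $\mathbb P(\mathrm{err}\ge\delta)\to0$ in every model satisfying (C1)–(C4). Then
$$c\,\eta_1\eta_2\le\mathcal B(\eta_1,\eta_2)\le C\,\eta_1\eta_2\qquad\text{for }0\le\eta_1,\eta_2\le\eta_0 .$$
In this range, a consistent convex procedure exists if and only if $\eta_1=0$ or $\eta_2=0$.

The next statement confirms that convexity is the cause of the failure.

**Proposition 4.4.** Let $F$ be a continuous distribution function symmetric about zero, and let $\alpha_n\to\infty$ and $\lambda_n\to0$. In each model of Theorem 4.1, every maximizer of
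$$\binom n2^{-1}\sum_{i<j}F\big(\alpha_n\,\mathrm{sign}(Y_i-Y_j)(X_i-X_j)^{\mathsf T}\beta\big)-\lambda_n\|\beta\|_1$$
over a fixed compact subset of $\{\beta_1=1\}$ containing $\beta^*$ is consistent.

## 5 Discussions

Near the Gaussian design, the local convexity assumption of Han et al. (2017) cannot be made global by any choice of a symmetric loss on the fitted scores without losing consistency. Where both of our bounds apply and $\eta_1=\eta_2$, the best convex procedure squares the bias of least squares, in order of magnitude, but cannot remove it.

The results have four limitations.

1. The lower bound concerns a single convex program that sees the covariates through the fitted scores. It does not cover iterated convex fits, tuning that depends on the covariates, or methods that estimate the design density (Ruud, 1986; Powell et al., 1989).
2. It guarantees a failure probability of $1/K-o(1)$ in the worst model, and $K$ depends on $\eta_1,\eta_2$.
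3. We do not know whether $\eta_1\eta_2$ is attainable without the slope condition in (C4).
4. Criterion (2.2) shows what convexity permits. We do not claim that it can be evaluated in polynomial time.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

(i) Let $f$ be the density of $\nu$, and put $H_j(v)=f(v)^{-1}\int_v^\infty\varphi_j\,d\nu$. Differentiating the equation that defines the quantile gives
$$\partial_{\theta_j}V_\theta=\frac{Y H_j(V_\theta)}{1+Yg_\theta(V_\theta)} .$$
Both $H_j$ and $H_j'$ are bounded on the support of $\nu$. In case (G) this follows from $|H_j(v)|\le C/(1+|v|)$ and $H_j'=vH_j-\varphi_j$. A second differentiation proves (i).

*A law of large numbers.* For a law with quantile function $Q$ and mean $\bar Q$, put $I(p)=\int_{1-p}^1(Q-\bar Q)$. Suppose the law is nondegenerate with bounded support, or has a density within constant factors of a Gaussian density. Let $S_k$ be the sum of the $k$ largest centered values in a sample of size $N$. We claim
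$$\max_{1\le k<N}\Big|\frac{S_k}{N\,I(k/N)}-1\Big|\to0\quad\text{in probability.} \tag{A.1}$$

For $k/N\in[\epsilon,1-\epsilon]$, this follows from $L^1$ convergence of the empirical quantile function.

For $k/N\le\epsilon$, note that $Q(1-p)-\bar Q\sim\ell(p)$ as $p\downarrow0$, where $\ell$ is a positive constant or a multiple of $\sqrt{\log(1/p)}$. Uniform order statistics satisfy $j/(BN)\le U_{(j)}\le Bj/N$ for all $j$, with probability tending to one as $B\to\infty$, uniformly in $N$ (Shorack and Wellner, 1986, Chapter 10). The sample mean is $\bar Q+o_P(1)$, and $\ell$ is slowly varying. Hence both $S_k/k$ and $NI(k/N)/k$ equal $\ell(k/N)$ up to a factor that tends to one as $N\to\infty$ and then $\epsilon\downarrow0$. The range $k/N\ge1-\epsilon$ is symmetric. This proves (A.1).

(ii) By (A.1), $S_{y,k}(\mathbf V_0)\ge c\min(k,n_y-k)$ for all $y,k$, with probability tending to one. The claim follows from the deterministic bound
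$$|S_{y,k}(z)-S_{y,k}(z')|\le2\min(k,n_y-k)\|z-z'\|_\infty .$$

(iii) The first assertion follows from (3.1), the law of large numbers, and linearity in $(t,\rho)$.

For the second, let $Q^\rho$ be the quantile function of $Z_{\theta,t,\rho}$ given $Y=y$. We show that
$$|Q^\rho-Q^0|\le C\|\rho\|_2^2\,(1+|Q_\nu|). \tag{A.2}$$

In case (U), put $x=\rho^{\mathsf T}\xi$. The map $v\mapsto v+t\varphi_2(v)+x(1-v^2)$ is a smooth bijection of $[-1,1]$ with derivative in $[1/2,2]$. So the conditional distribution function given $(Y,\xi)$ has a bounded second derivative in $x$. Since $\mathbb Ex=0$, its average over $\xi$ is within $C\|\rho\|_2^2$ of its value at $x=0$. The densities are bounded below on $[-1,1]$, and (A.2) follows.

In case (G), the conditional density of $Z_{\theta,t}$ is $fe^{k}$ with $k$ and $k'$ bounded. Its convolution $f_\varsigma$ with $N(0,\varsigma)$ equals the $N(0,1+\varsigma)$ density times
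$$\mathbb E\exp k\Big(\frac{x}{1+\varsigma}+\sqrt{\frac{\varsigma}{1+\varsigma}}\,\xi_2\Big).$$
Hence $|(\log f_\varsigma)'(x)|\le|x|+C$. By the heat equation, the quantiles satisfy $\partial_\varsigma Q=-\frac12(\log f_\varsigma)'(Q)$. Grönwall's inequality up to $\varsigma=\|\rho\|_2^2$ gives (A.2).

By (i), $Q^0$ is uniformly close to $Q_\nu$ when $c_1$ is small. So its function $I(p)$ is comparable to $\int_0^{\min(p,1-p)}(1+|Q_\nu|)$. Thus (A.2) changes $\log I$ by $O(\|\rho\|_2^2)$, and (A.1) gives the assertion for fixed $(t,\rho)$.

Finally, $S_{y,k}$ is sublinear. With probability tending to one, its values at $\pm\varphi_2(\mathbf V_\theta)$ and at $\pm\chi(\mathbf V_\theta)\boldsymbol\xi_j$ are at most $CS_{y,k}(\mathbf V_0)$ for all $y,k$, because these variables are bounded or standard normal. A finite net in $(t,\rho)$ then gives uniformity. ∎

### A.2 Proof of Lemma 4.1

(i) Write $R(z)=\inf_{r>0}\Phi(rz,r)$, where $\Phi$ is convex. Let $z=\sum_j\pi_jz_j$ be a convex combination and let $r_j>0$. With $1/r=\sum_j\pi_j/r_j$, the point $(rz,r)$ is the convex combination of the points $(r_jz_j,r_j)$ with weights $r\pi_j/r_j$. Hence $R(z)\le\max_jR(z_j)$.

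Also, $z^\mu$ is the convex combination of the $z_j^\mu$ with weights $\pi_j\Delta(z_j)/\Delta(z)$. So $W$ is quasi-convex too.

(ii) The hypothesis gives $\log\Delta(z)-\log\Delta(z')\ge\mathrm{dist}(z,z')$. Therefore $S_{y,k}(z^\mu)\le S_{y,k}(z'^\mu)$ for all $y,k$. The class means agree, so $z^\mu$ is majorized by $z'^\mu$ within each class.

A vector majorized by another is a convex combination of the permutations of the latter (Rado, 1952). Thus $z^\mu$ is a convex combination of within-class permutations of $z'^\mu$. Such permutations preserve $R$, and (i) applies. ∎

### A.3 Proof of Lemma 4.2

*Step 1: the models.* Write $V=V_\theta$ and $\alpha_0=1/(\theta_1+t\theta_2)$. Put
$$T_0=\alpha_0\{Z_{\theta,t}+\delta\chi(V)\xi_2\}.$$
Its population class means are $(-1,1)$.

Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be unit vectors with sum zero. For $j=1,2,3$, let $T_j$ be the affine image of $Z_{\theta,2t'-t}$ with population class means $(-1,1)+8h\omega_j$. By (3.1), its slope is $\alpha_j=\alpha_0(1+O(h))$. Model $j$ has response $Y$ and covariates
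$$X_2=\frac{T_j-T_0}{2\delta},\qquad X_1=T_j-X_2,\qquad X_k=\chi(V)\xi_k\quad(k\ge3).$$

With $\beta^*=(1,1,0,\dots,0)$, the index is $T_j$. Moreover $\mathbb E[Y\mid X]=g_\theta(V)=\tilde g(T_j)$ for a strictly increasing $\tilde g$. So $Y$ has the conditional law of $\mathrm{sign}(\tilde g(T_j)+\epsilon)$ with $\epsilon$ uniform on $[-1,1]$, and (1.1) holds.

Condition (C2) holds because $3\eta\|\varphi_2'\|_\infty\le\eta_1$. The function $\mathbb E[X_2\mid V]$ has Lipschitz constant at most $C\alpha_0h/\delta\le C\sigma\eta_2$, which gives (C3). Next, $\mathrm{Var}(T_j)$ is of order $\sigma^{-2}$, and
$$X_2-\mathbb E[X_2\mid V]=-\alpha_0\chi(V)\xi_2/2 .$$
So (C1) holds with $M$ depending only on $\sigma$ and $d$. In case (U), (C4) follows from $g_\theta'\ge\sigma\varphi_1'/2$. In case (G), $X$ is an invertible affine image of $(V,\xi)$ plus $\varphi_2(V)u$, with $\|u\|_2\le C(\eta_1+\eta_2)$.

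*Step 2: using accuracy.* Suppose $\mathrm{err}<\delta$ in model $j$. Let $\hat b$ be a minimizer and $m_j$ the minimum value. Put $b^\circ=(1,1-2\delta,0,\dots,0)$, so that $\mathbb Xb^\circ=\mathbf T_0$.

The infimum of the objective over $\{rb^\circ:r>0\}$ is strictly larger than $m_j$. To see this, suppose the values at $r_lb^\circ$ tend to $m_j$. If $(r_l)$ has a bounded subsequence, lower semicontinuity gives a minimizer $rb^\circ$ with $r\ge0$. If $r_l\to\infty$, convexity and lower semicontinuity make $\hat b+xb^\circ$ a minimizer for all $x>0$. Both contradict $\mathrm{err}<\delta$.

The penalty is nondecreasing in each of $|b_2|,\dots,|b_d|$, and $\hat b_2/\hat b_1>1-\delta>1-2\delta$. Hence $\hat z_j=\mathbb X\hat b/\hat b_1$ satisfies
$$R(\hat z_j)\le m_j<R(\mathbf T_0).$$
This vector is the sample of
$$(1-\zeta_j)T_j+\zeta_jT_0+\chi(V)\rho_j^{\mathsf T}\xi,\qquad|\zeta_j|\le\tfrac12,\quad\|\rho_j\|_2\le\delta. \tag{A.3}$$

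If $t=t'$, put $z_j=\hat z_j$. Otherwise, let $z_j$ be the point on the segment from $\hat z_j$ to $\mathbf T_0$ that has the form (A.3) with $\zeta_j=1/2$. By Lemma 4.1(i),
$$\max_jR(z_j)\le R(\mathbf T_0),\quad\text{strictly if }t=t'. \tag{A.4}$$

*Step 3: matching the class means.* The class means of $z_j$ are $(-1,1)+8h(1-\zeta_j)\omega_j+o_P(1)$. Without the $o_P(1)$ terms, their convex hull contains the disc of radius $2h$ about $(-1,1)$. So with probability tending to one, each $\mu$ in the disc of radius $h$ is the pair of class means of some convex combination $z$ of $z_1,z_2,z_3$.

Since $\alpha_j/\alpha_0=1+O(h)$, such a $z$ is an increasing affine image of $\mathbf Z_{\theta,\tilde t,\rho}$, where
$$|\tilde t-t'|\le Ch^2\le C\delta^2,\qquad\|\rho\|_2\le C\delta .$$
By Lemma 3.1, with probability tending to one and uniformly in $\mu$,
$$\Delta(\mathbf Z_{\theta+\delta^2e_1,t'})-\Delta(\mathbf Z_{\theta,\tilde t,\rho})\ge\delta^2/2,\qquad\mathrm{dist}(\mathbf Z_{\theta+\delta^2e_1,t'},\mathbf Z_{\theta,\tilde t,\rho})\le C\delta^2 .$$
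For small $\sigma$, Lemma 4.1 now gives
$$R(\mathbf Z^\mu_{\theta+\delta^2e_1,t'})\le R(z)\le\max_jR(z_j).$$
Taking the supremum over $\mu$ yields $W(\mathbf Z_{\theta+\delta^2e_1,t'})\le\max_jR(z_j)$.

The class means of $\mathbf T_0$ lie in the disc of radius $h$ with probability tending to one. The same comparison, applied to $\mathbf T_0/\alpha_0$ and $\mathbf Z_{\theta-\delta^2e_1,t}$, gives
$$R(\mathbf T_0)\le W(\mathbf T_0)\le W(\mathbf Z_{\theta-\delta^2e_1,t}).$$
Together with (A.4), this proves (4.1). The events used are uniform in $\zeta_j$ and $\rho_j$, so they do not depend on the procedure. ∎

### A.4 Proof of Theorem 4.1

Put $N=\lceil\eta/h\rceil$, $\kappa=2N\delta^2$ and $\gamma=4\kappa/\eta$. Since $h\le\eta$,
$$\kappa\le4\eta\delta^2/h=4\sigma^2\eta^2,\qquad\kappa\le\gamma\le16\sigma^2\eta\le\eta. \tag{A.5}$$

Take the models of Lemma 4.2 for all permitted $\theta\in(2\sigma+\delta^2\mathbb Z)\times\gamma\mathbb Z$ and $t,t'\in(\eta/N)\mathbb Z$. This is a finite list, independent of $n$ and of the procedure. We show that, on an event of probability tending to one, no convex procedure has $\mathrm{err}<\delta$ on all these coupled samples. A union bound then proves the theorem with $c=\sigma^5$.

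Suppose a procedure does. Only finitely many comparisons occur below, so they hold simultaneously with probability tending to one.

*Monotonicity.* For distinct grid points $\theta,\theta'\in\Theta$, Lemmas 3.1 and 4.1(ii) give
$$\theta_1-\theta_1'\ge|\theta_2-\theta_2'|\quad\Longrightarrow\quad W(\mathbf V_\theta)\le W(\mathbf V_{\theta'}). \tag{A.6}$$
Indeed, the signals differ by $\theta_1-\theta_1'+o_P(1)$, while $\mathrm{dist}\le C(\theta_1-\theta_1')$.

*Changing $t$.* Chaining (4.1) $N$ times gives, whenever the grid points $\theta$ and $\theta+\kappa e_1$ lie in $\Theta$,
$$W(\mathbf Z_{\theta+\kappa e_1,\pm\eta})\le W(\mathbf V_\theta). \tag{A.7}$$

*A level curve.* Let $\mathcal S$ be the set of $\theta\in\Theta\cap\{(2\sigma+\kappa\mathbb Z)\times\gamma\mathbb Z\}$ with
$$W(\mathbf V_\theta)\le W_0:=W(\mathbf V_{(2\sigma+\kappa,0)}).$$
The strict case of (4.1) at $\theta=(2\sigma,0)$ and $t=t'=0$, together with (A.6), shows that $(2\sigma-\kappa,0)\notin\mathcal S$.

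For $|j|\le J:=\lfloor c_0\sigma/\gamma\rfloor$, define
$$\vartheta_j=\min\{\theta_1:(\theta_1,j\gamma)\in\mathcal S\}.$$
Then $\vartheta_0\in\{2\sigma,2\sigma+\kappa\}$. By (A.6) and induction on $|j|$, each $\vartheta_j$ is well defined, and
$$|\vartheta_{j+1}-\vartheta_j|\le2\gamma,\qquad|\vartheta_j-2\sigma|\le\kappa+\sigma/2. \tag{A.8}$$
In particular, all parameters used next lie in $\Theta$.

*The level curve must bend.* Fix $|j|<J$. Let $\theta^\pm=(\vartheta_{j\pm1},(j\pm1)\gamma)$ and $\bar\vartheta=(\vartheta_{j+1}+\vartheta_{j-1})/2$. Consider
$$z=\tfrac12\big(\mathbf Z_{\theta^++\kappa e_1,-\eta}+\mathbf Z_{\theta^-+\kappa e_1,+\eta}\big).$$
By (A.7) and quasi-convexity, $W(z)\le W_0$. By Lemma 3.1(iii),
$$\Delta(z)=\bar\vartheta+\kappa-\eta\gamma+o_P(1)=\bar\vartheta-3\kappa+o_P(1).$$

Choose $\theta=(\theta_1,j\gamma)$ with $\theta_1\in2\sigma+\kappa\mathbb Z$ and $\bar\vartheta-2\kappa\le\theta_1\le\bar\vartheta-\kappa$. Then $\Delta(\mathbf V_\theta)-\Delta(z)\ge\kappa/2$.

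Expand the two terms of $z$ about the midpoint of their parameters. The first-order terms in $\mathbf V$ cancel, and the two $\varphi_2$ terms cancel up to $O(\eta\gamma)$. So Lemma 3.1(i), (A.5) and (A.8) give
$$\|z-\mathbf V_\theta\|_\infty\le C(\gamma^2+\eta\gamma+\kappa)\le C\kappa .$$
For small $\sigma$, Lemmas 3.1(ii) and 4.1(ii) yield $W(\mathbf V_\theta)\le W(z)\le W_0$. Hence $\vartheta_j\le\bar\vartheta-\kappa$, that is,
$$\vartheta_{j+1}-2\vartheta_j+\vartheta_{j-1}\ge2\kappa .$$

Sum this over $|j|<J$. The left side telescopes and is at most $4\gamma$ by (A.8). Therefore
$$2J-1\le2\gamma/\kappa=8/\eta .$$
But (A.5) gives $J\ge\lfloor c_0/(16\sigma\eta)\rfloor$. This is a contradiction for small $\sigma$. ∎

### A.5 Proof of Lemma 4.3

*Step 1: an admissible pair.* Put $\zeta=g(\mathbf V)-\mathbf Y$. Let $p^*$ equal $g(\mathbf V)+(v^*-\mathbf V)/M$ plus the constant that centers $e^*=p^*-\mathbf Y$. By (C4), $p_i^*-v_i^*/M$ is nondecreasing in $v_i^*$.

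If $\mathrm{Lip}(k)\le1$ and $k(0)=0$, then
$$|\langle\zeta,k(v^*)\rangle|\le\int_0^\infty\big\{|\langle\zeta,\mathbb 1(v^*>x)\rangle|+|\langle\zeta,\mathbb 1(v^*<-x)\rangle|\big\}\,dx .$$
Given $\mathbf V$, the $\zeta_i$ are independent and centered, with variances at most $M^2$. The fraction of scores with $|q_i|>x$ is at most $C\min(1,x^{-4})$. So the right side has mean $O(n^{-1/2})$.

The other parts of $e^*$ contribute $O_P(\varepsilon_n)$, and $\|\zeta\|_n\le M+o_P(1)$. Thus, with probability tending to one, $(v^*,p^*)$ is admissible and $\|\mathbf V-v^*\|_n\le\tau_n$. We work on this event.

*Step 2: maximizing pairs are close to $v^*$.* Let $(v,p)$ be admissible, with residual $e$, and put $x=\|v-v^*\|_n$. By the rearrangement inequality and $\|v\|_n=\|v^*\|_n$,
$$\langle p,v^*-v\rangle\le\langle v,v^*-v\rangle/M=-x^2/(2M). \tag{A.9}$$
By admissibility and the Cauchy–Schwarz inequality, every Lipschitz $k$ satisfies
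$$|\langle e,k(\mathbf V)\rangle|\le C\,\mathrm{Lip}(k)(x+\tau_n). \tag{A.10}$$

Let $z=\mathbf V+k_0(\mathbf V)$, where $|k_0(0)|+\mathrm{Lip}(k_0)\le\eta'\le1$. After adding the constant $\langle\mathbf Y,v^*\rangle$, the expression maximized in (2.2) becomes
$$\langle p,v^*-v\rangle+\langle e,z-v^*\rangle+\frac1{4M}\|z-v\|_n^2 .$$
By (A.9) and (A.10), this is at most
$$-\frac{x^2}{2M}+C\eta'x+C\tau_n+\frac{(x+C\eta'+\tau_n)^2}{4M}.$$
At $(v^*,p^*)$ it is at least $-C\tau_n$. Hence every maximizing pair has $x\le C(\eta'+\sqrt{\tau_n})$.

The admissible set is compact. So each subgradient of $L^{\rm cal}$ at $z$ is a convex combination of the gradients $e+(z-v)/(2M)$ of maximizing pairs (Hiriart-Urruty and Lemaréchal, 2001, Section D.4.4). By (A.10), each such subgradient $\psi$ satisfies $\|\psi\|_n\le C$ and
$$|\langle\psi,k(\mathbf V)\rangle|\le C\{|k(0)|+\mathrm{Lip}(k)\}(\eta'+\sqrt{\tau_n}). \tag{A.11}$$

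*Step 3: location and scale.* Every subgradient $\psi$ at a point $z$ obeys
$$L^{\rm cal}(z')\ge L^{\rm cal}(z)+\langle\psi,z'-z\rangle+\frac1{4M}\|z'-z\|_n^2. \tag{A.12}$$
The vector $\tilde z=\mathbf V+a(\mathbf V)-a(0)\mathbf 1$ lies in $\mathcal E$, and Step 2 applies to it with $\eta'=\eta_1$. The Gram matrix of $(\mathbf 1,\tilde z)$ has eigenvalues bounded above and below. So (A.11) and (A.12) give
$$z^0=\alpha'\tilde z+b_0\mathbf 1,\qquad|\alpha'-1|+|b_0|\le C(\eta_1+\sqrt{\tau_n}).$$
By (C1) and (C2), $r$ is bounded above and below. So is $\alpha=\alpha'/r$, for small $\eta_1$ and large $n$.

Step 2 now applies to $z^0$ with $\eta'=C(\eta_1+\sqrt{\tau_n})$. As $z^0$ minimizes a finite convex function on $\mathcal E$, some subgradient there is orthogonal to $\mathcal E$. Take the one of least norm, which depends only on $(\mathbf Y,\mathbf V)$. It annihilates constants, so the term $|k(0)|$ in (A.11) can be dropped. ∎

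### A.6 Proof of Theorem 4.2

Take $\alpha$ and $\psi$ from Lemma 4.3, and put $\tilde X_i=X_i-\mathbb E[X_i\mid V_i]$. By (C3) and $\psi\perp\mathbb X\beta^*$,
$$\frac1n\mathbb X^{\mathsf T}\psi=\frac1n\sum_i\psi_im(V_i)+\frac1n\sum_i\psi_i\tilde X_i .$$
Apply Lemma 4.3 to $k=u^{\mathsf T}m$ for unit vectors $u$. The first sum then has Euclidean norm at most
$$B=C\eta_2(\eta_1+\sqrt{\tau_n}).$$

Under (1.1), $Y$ and $X$ are independent given $V$. So, given $(\mathbf Y,\mathbf V)$, the $\tilde X_i$ are independent, centered and subgaussian, while $\psi$ is fixed. For large $A$, the second sum has sup-norm at most $\lambda_n/2$ with probability tending to one.

Let $\hat b$ minimize (2.3), put $u=\hat b-\alpha\beta^*$, and let $\hat\Sigma$ be the centered sample covariance matrix. With $S$ the support of $\beta^*$, optimality and (A.12) give
$$\begin{aligned}
\frac{u^{\mathsf T}\hat\Sigma u}{4M}&\le B\|u\|_2+\frac{\lambda_n}2\|u\|_1+\lambda_n(\|u_S\|_1-\|u_{S^c}\|_1)\\
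&\le(B+2\lambda_n\sqrt s)\|u\|_2-\frac{\lambda_n}2\|u\|_1 .
\end{aligned}\tag{A.13}$$
In particular, $\lambda_n\|u\|_1\le2(B+2\lambda_n\sqrt s)\|u\|_2$.

We use the restricted eigenvalue bound for subgaussian rows (Loh and Wainwright, 2012, Lemma 1), together with the usual sup-norm bound on the centered sample mean. With probability tending to one,
$$x^{\mathsf T}\hat\Sigma x\ge c\|x\|_2^2-C\frac{\log(nd)}n\|x\|_1^2\quad\text{for all }x\in\mathbb R^d .$$
At $x=u$, the subtracted term is at most $C(B+\lambda_n\sqrt s)^2\|u\|_2^2$. This is below $c\|u\|_2^2/2$ for small $\eta_0$ and large $n$. Then (A.13) yields
$$\|u\|_2\le C(B+\lambda_n\sqrt s).$$
It follows that $\hat b_1\ge\alpha/2>0$ and $\|\hat b/\hat b_1-\beta^*\|_2\le C\|u\|_2$. ∎

### A.7 Proof of Proposition 4.4

Let $(Y',X',V')$ be an independent copy, and put
$$K(\beta)=\mathbb E[\mathrm{sign}(Y-Y')\,\mathrm{sign}((X-X')^{\mathsf T}\beta)].$$
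The design has a density, so $K$ is continuous on $\{\beta_1=1\}$. Moreover,
$$K(\beta^*)-K(\beta)=\mathbb E\big[|g_\theta(V)-g_\theta(V')|\,\mathbb 1\{(X-X')^{\mathsf T}\beta\cdot(X-X')^{\mathsf T}\beta^*<0\}\big].$$
This is positive for $\beta\ne\beta^*$, because $g_\theta$ is strictly increasing and $X-X'$ has a positive density near zero.

The smoothed average differs from $\frac12+\frac12\hat K(\beta)$, where $\hat K$ is the sample version of $K$, by at most $1-F(\sqrt{\alpha_n})$ plus the fraction of pairs with $|(X_i-X_j)^{\mathsf T}\beta|\le\alpha_n^{-1/2}$. Bounded U-processes indexed by VC classes satisfy a uniform law of large numbers (Nolan and Pollard, 1987). Applied to halfspaces and slabs, it shows that the criterion converges to $\frac12+\frac12K$ uniformly on the compact set. Consistency follows. ∎

## References

Auer, P., Herbster, M. and Warmuth, M. K. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* 8.

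Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.

Duchi, J. C., Mackey, L. and Jordan, M. I. (2013). The asymptotics of ranking algorithms. *Annals of Statistics* 41.

Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. *Journal of Econometrics* 214.

Genzel, M. and Kutyniok, G. (2018). The mismatch principle: the generalized lasso under large model uncertainties. Preprint.

Goldstein, L., Minsker, S. and Wei, X. (2018). Structured signal recovery from non-linear and heavy-tailed measurements. *IEEE Transactions on Information Theory* 64.

Goldstein, L. and Wei, X. (2019). Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Information and Inference* 8.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *Journal of Econometrics* 35.

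Han, F., Ji, H., Ji, Z. and Wang, H. (2017). A provable smoothing approach for high dimensional generalized regression with applications in genomics. *Electronic Journal of Statistics* 11. arXiv:1509.07158.

Hiriart-Urruty, J.-B. and Lemaréchal, C. (2001). *Fundamentals of Convex Analysis*. Springer.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Annals of Mathematical Statistics* 43.

Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. *Conference on Learning Theory*.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Annals of Statistics* 17.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics* 40.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* 78.

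Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Annals of Statistics* 15.

Plan, Y. and Vershynin, R. (2016). The generalized lasso with non-linear observations. *IEEE Transactions on Information Theory* 62.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57.

Rado, R. (1952). An inequality. *Journal of the London Mathematical Society* 27.

Rejchel, W. and Bogdan, M. (2020). Rank-based lasso: efficient methods for high-dimensional robust model selection. *Journal of Machine Learning Research* 21.

Ruud, P. A. (1986). Consistent estimation of limited dependent variable models despite misspecification of distribution. *Journal of Econometrics* 32.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

Tan, X. L. (2016). Optimal estimation of slope vector in high-dimensional linear transformation model. arXiv:1604.07087.
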